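\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{scenario}{Scenario}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\eps}{\epsilon}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{System Identification under Compact Convex Disturbance Regimes:\\ Exact Error Floors and a Universal Two-Stage Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
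Robust system identification has mostly treated disturbance models one at a time. We give a general theory for linearly parametrized nonlinear systems observed along one trajectory with bounded, exciting features. A \emph{regime} is a convex set of probability laws from which an adversary, who sees the whole history, selects the law of a disturbance coordinate at each step. The learner knows only a compact family containing the active regime. We determine exactly which asymptotic errors can be guaranteed for all systems. Normalized errors $\eps_j$ are simultaneously achievable if and only if $\eps_i+\eps_j$ is at least the largest shift that carries a law of regime $j$ to a law of regime $i$. A two-stage estimator, consisting of linear programs followed by least squares, approaches these floors. For fixed regimes and accuracy, its sample size and running time are polynomial in the system parameters, with an exponent that depends on the regimes and the accuracy. For finitely many regimes, we also bound the sample complexity from both sides by a Hellinger distance, using an exponential-time estimator. Finally, we exhibit an identifiable regime in which every fixed continuous loss of polynomial growth fails, whether or not it is convex. In another regime, the rate $T^{-1/2}$ is attainable up to logarithms, but no polynomial rate is attainable in polynomial time if continuous learning with errors is hard.
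\end{abstract}

\section{Introduction}

The disturbances acting on a control system have many sources. Thermal fluctuations and rounding produce small errors at every step. An intruder strikes occasionally, with full knowledge of the state. The two may act together, and the operator rarely knows which description applies. We ask how accurately the dynamics can be learned in such circumstances, for the system
\begin{equation}\label{sys}
x_{t+1}=\bar A\phi(x_t)+w_t,\qquad t=0,\dots,T-1.
\end{equation}
Here $\phi:\R^n\to\R^m$ is known, $\bar A\in\R^{n\times m}$ is unknown, and the data are one trajectory $x_0,\dots,x_T$.

The known answers are tied to particular disturbance models. Least squares converges at the rate $T^{-1/2}$ under zero-mean noise \cite{simchowitz18,sarkar}. Non-smooth estimators recover the system exactly under sparse attacks \cite{yalcin,huber}, and set-membership methods exploit bounded noise \cite{li}.

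Kim and Lavaei \cite{KL} posed two further problems. \emph{Agnostic robustness} asks for one estimator that works without being told the model. \emph{Composite robustness} asks for an estimator that works when noise and attacks are present together. For the first problem they analyze the Huber estimator. For the second they prove that convex one-stage estimators are inconsistent, and they propose a two-stage method. Its error bound retains terms, proportional to the noise level, that do not decay with $T$.

Their work raises a general question: \emph{given any list of things the disturbance might do, what is the smallest achievable error, and can it be reached efficiently?} We answer it for compact families of convex sets of conditional laws.

\medskip\noindent\textbf{Contribution.} All upper bounds below concern one row of $\bar A$ and hold on trajectories with bounded, exciting features.
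\begin{enumerate}[leftmargin=0.6cm]
\item We determine the exact set of asymptotic errors that can be guaranteed for all systems (Theorem~\ref{thm:limit}). It is described by one inequality for each pair of regimes, and it covers both notions of robustness.

\item We give a two-stage estimator that comes within any prescribed margin of these errors (Theorem~\ref{thm:main}). This is our main result. For fixed regimes and margin, it runs in polynomial time. Its first stage converts an arbitrary regime into an essentially bounded disturbance whose size is the error floor. Its second stage is least squares. Thus, at fixed accuracy, whatever can be done for an unknown constant can be done efficiently for a nonlinear system.

\item We show that one-stage estimation cannot achieve this generality, even with a nonconvex loss. In a simple identifiable regime, every fixed continuous loss of polynomial growth is inconsistent (Theorem~\ref{thm:onestage}).

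\item For finitely many regimes, we relate the sample complexity to a Hellinger distance between shifted regimes (Theorem~\ref{thm:rate}). The estimator used there takes exponential time. Under a standard lattice-based assumption, its rate cannot be matched in polynomial time (Theorem~\ref{thm:hard}).
\end{enumerate}

\noindent\textbf{Notes on Related Work.} Other adversarial models for dynamical systems restrict the adversary's information and use known inputs \cite{simchowitz19}, or corrupt the recorded states \cite{robustlds}. For independent data, the sum of noise and a sparse attack is called mean-shift contamination. A location parameter can be estimated consistently in that model by Fourier methods \cite{kotekal,dikl}, and the phase argument in Corollary~\ref{cor:examples} is of this kind. Regression with adaptively contaminated responses and Gaussian covariates is studied in \cite{dgkpx}, which also finds a computational barrier. Each of these works treats a specific contamination model.

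The link between estimation and tests of convex sets is classical \cite{lecam,birge,donoho,gjn}, and between-class moduli appear in \cite{cailow}. The closest results to Theorem~\ref{thm:rate} are the Hellinger bounds for online learning with convex sets of distributions in \cite{wu,appel}. That theorem should be read as their counterpart for system identification. The general procedures in those works range over a cover of the hypothesis class, whose size here is exponential in $m$. The point of Theorem~\ref{thm:main} is to avoid this.

The proof of Theorem~\ref{thm:main} uses Blackwell approachability \cite{blackwell} in the kernel form familiar from defensive forecasting \cite{vovk}, and polynomial approximation as in \cite{sss}. Convex level sets play a related role in multicalibration \cite{noarov}. Our new ingredient is a family of polynomial certificates that exists for every regime, with a degree independent of the size of the system. Theorem~\ref{thm:onestage} is in the spirit of non-elicitability results \cite{heinrich}. Theorem~\ref{thm:hard} follows the use of continuous learning with errors \cite{clwe} for periodic neurons \cite{song}.

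\medskip\noindent\textbf{Outline.} Section~\ref{sec:form} sets up the model, and Section~\ref{sec:limit} states the exact limits. Section~\ref{sec:one} treats one-stage estimators. Section~\ref{sec:two} presents and analyzes the two-stage method. Section~\ref{sec:rate} studies rates, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\medskip\noindent\textbf{Notation.} A law is a Borel probability measure on $\R$, and sets of laws carry the weak topology. We write $P+u$ for the law of $w+u$ when $w\sim P$, and $*$ for convolution. A mixture of laws from a compact set $\mathcal P$ is a law $\int P\,\Pi(dP)$, where $\Pi$ is a probability measure on $\mathcal P$. These mixtures form a compact convex set, which equals $\mathcal P$ if $\mathcal P$ is convex. The Hellinger metric is given by $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and it satisfies $\mathrm{TV}^2/2\le H^2\le\mathrm{TV}$. The norm $\|\cdot\|$ is Euclidean, $z_+=\max\{z,0\}$, and $\mathbf e_k$ is the $k$th coordinate vector. Positive constants $c,C$ may change from line to line.

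\section{Problem Formulation and Core Assumptions}\label{sec:form}

Fix a row $\bar a^T$ of $\bar A$. Let $y_t$ be the corresponding entry of $x_{t+1}$, and from now on let $w_t$ denote the corresponding entry of the disturbance. With $\phi_t=\phi(x_t)$, we have
\[
y_t=\theta_t+w_t,\qquad \theta_t=\bar a^T\phi_t .
\]
Nothing is assumed about the other rows. Guarantees for the whole matrix follow by a union bound. Let $\mathcal F_t$ be the sigma-algebra generated by $x_0,\dots,x_t$.

\begin{assumption}[Disturbance Regimes]\label{as:regime}
The learner knows a family $(\W_j)_{j\in\J}$ of nonempty convex sets of laws, called regimes. The index set $\J$ is a compact metric space, and $\{(j,P):P\in\W_j\}$ is compact. For some unknown index $j$, called active, the conditional law of $w_t$ given $\mathcal F_t$ belongs to $\W_j$ almost surely for every $t$.
\end{assumption}

\begin{assumption}[Parameter Bound]\label{as:norm}
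The learner knows a number $\rho>0$ with $\|\bar a\|\le\rho$.
\end{assumption}

Both assumptions are in force throughout. Given $\Phi,\lambda>0$, put $R=\max\{1,\rho\Phi\}$ and define the events
\[
\mathcal B=\Big\{\max_{t<T}\|\phi_t\|\le\Phi\Big\},\qquad
\mathcal E=\mathcal B\cap\Big\{\frac1T\sum_{t<T}\phi_t\phi_t^T\succeq\lambda^2I\Big\}.
\]

\begin{remark}
Convexity says that the adversary may randomize. For a finite family, compactness says that the regimes are closed and uniformly tight, and any uniform moment bound gives tightness. Stability and excitation enter only through $\mathcal E$. Under the stability, sub-Gaussianity and excitation assumptions of \cite{KL}, Lemmas 1 and 3 there show that $\mathcal E$ has high probability, with $\Phi$ polynomial in the system parameters and $\log T$.
\end{remark}

The models of \cite{KL} suggest the following examples. Let $\mathcal G_\sigma$ be the set of laws with $\E\exp(w^2/\sigma^2)\le e$, and fix $0<p<1/2$.

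\begin{scenario}[Noise]
The regime $\mathcal S$ consists of the symmetric laws in $\mathcal G_\sigma$. The regime $\mathcal Z$ consists of the zero-mean laws in $\mathcal G_{2\sigma}$.
\end{scenario}

\begin{scenario}[Sparse Attack]
The regime $\mathcal M$ consists of the laws $\mu\in\mathcal G_\sigma$ with $\mu(\{0\})\ge1-p$.
\end{scenario}

\begin{scenario}[Noise and Attack]
For a noise law $P$, the regime is $P*\mathcal M$. The noise is i.i.d., and the attack may depend on the whole history but not on the current noise.
\end{scenario}

\section{Agnostic and Composite Robustness: The Exact Limits}\label{sec:limit}

\begin{definition}[Ambiguity]
The ambiguity between two regimes is
\[
\omega_{ij}=\omega(\W_i,\W_j)=\sup\{|u|:\W_i\cap(\W_j+u)\ne\emptyset\},
\]
with $\sup\emptyset=0$. By compactness it is finite, and it is attained when the set is nonempty.
\end{definition}

\begin{definition}[Achievable Profile]
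A continuous function $\eps:\J\to[0,\infty)$ is achievable if the following holds for every $\phi$ and all $\rho,\Phi,\lambda,\gamma,\delta>0$. For all sufficiently large $T$, there is an estimator $\hat a$ such that
\[
\Prob\big(\mathcal E\cap\{\lambda\|\hat a-\bar a\|>\eps_j+\gamma\}\big)\le\delta
\]
for every $j$ and every system and disturbance with active regime $j$.
\end{definition}

\begin{theorem}\label{thm:limit}
A continuous profile $\eps\ge0$ is achievable if and only if
\begin{equation}\label{region}
\eps_i+\eps_j\ge\omega_{ij}\qquad\text{for all }i,j\in\J .
\end{equation}
In particular, the error floor of a single regime $\W$ is exactly $\omega(\W,\W)/2$.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:main} below. Suppose that \eqref{region} fails. Then $P=P'+u$ for some $P\in\W_i$, $P'\in\W_j$ and $|u|>\eps_i+\eps_j+2\gamma$, where $\gamma>0$. Take $n=m=1$, $\phi\equiv1$, $\Phi=\lambda=1$ and $\rho=|u|$. The parameter $0$ with i.i.d.\ disturbances of law $P$ generates the same trajectory law as the parameter $u$ with i.i.d.\ disturbances of law $P'$. The two success events are disjoint, so they cannot both have probability above $1/2$.
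\end{proof}

The theorem reduces questions about robustness to calculations with laws on the line. Here are two such calculations.

\begin{corollary}\label{cor:examples}
\emph{(a)} The zero profile is achievable for the family consisting of $\mathcal S$ and all regimes $P*\mathcal M$ with $P\in\mathcal S$.

\emph{(b)} For the family $\{\mathcal Z,\mathcal M\}$, a nonnegative profile is achievable if and only if
\[
\eps_{\mathcal Z}+\eps_{\mathcal M}\ge p\sigma\sqrt{\log\big(1+(e-1)/p\big)}.
\]
\end{corollary}

\begin{proof}
(a) Index the family by the compact set $\mathcal S$ and one isolated point. Assumption~\ref{as:regime} holds because convolution is continuous. Every law in the family has the form $P*\mu$ with $P\in\mathcal S$ and $\mu\in\mathcal M$.

Suppose that $P*\mu=(P'*\mu')+u$. The characteristic functions then satisfy
\[
\hat P(\xi)\hat\mu(\xi)=e^{\mathrm iu\xi}\hat P'(\xi)\hat\mu'(\xi).
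\]
The functions $\hat P,\hat P'$ are real and analytic, so their zeros are isolated. The functions $\hat\mu,\hat\mu'$ have real part at least $1-2p>0$, so their arguments are continuous and lie in $(-\pi/2,\pi/2)$. The continuous function $u\xi+\arg\hat\mu'(\xi)-\arg\hat\mu(\xi)$ takes values in $\pi\mathbb Z$ on a dense set and vanishes at $0$. It therefore vanishes identically, which forces $u=0$. Hence all ambiguities are zero.

(b) Each regime has zero ambiguity with itself, because a law has one mean and at most one atom of mass above $1/2$. If $\mu+u\in\mathcal Z$, then $-u$ is the mean of $\mu$. Conversely, centering a law in $\mathcal G_\sigma$ gives a law in $\mathcal G_{2\sigma}$. The ambiguity between the two regimes is thus the largest absolute mean in $\mathcal M$.

Write $\mu=(1-p)\delta_0+p\nu$. The constraint becomes $\E_\nu\exp(w^2/\sigma^2)\le1+(e-1)/p$. Jensen's inequality gives the stated value, with equality when $\nu$ is a point mass.
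\end{proof}

\begin{remark}
Part (a) covers symmetric noise, sparse attacks, and the sum of sparse attacks and i.i.d.\ symmetric noise. The estimator knows neither the scenario nor the noise law, and attacks need not be larger than the noise. Part (b) gives the exact cost of dropping symmetry in the agnostic problem, when constant features are allowed.
\end{remark}

\section{Failure of One-Stage Estimation beyond Convex Losses}\label{sec:one}

A one-stage estimator is a global minimizer of
\begin{equation}\label{mest}
\frac1T\sum_{t<T}g(y_t-a^T\phi_t).
\end{equation}
The impossibility result of \cite{KL} assumes that $g$ is convex. One might hope that a suitable nonconvex loss always exists. It does not.

Let $E$ be a standard exponential variable, and let $\W_\pm$ be the set of mixtures of the laws of $E$ and $-E$. In this regime the adversary controls only the sign of the disturbance.

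\begin{theorem}\label{thm:onestage}
The regime $\W_\pm$ has error floor zero. Nevertheless, let $g$ be any nonconstant continuous function of at most polynomial growth, and let $\phi\equiv1$. For some i.i.d.\ disturbance in $\W_\pm$, there is a neighborhood of $\bar a$ that almost surely contains no minimizer of \eqref{mest} for all large $T$.
\end{theorem}

\begin{proof}
Every density in $\W_\pm$ has a jump or a kink at $0$ and is smooth elsewhere. Hence the ambiguity is zero, and Theorem~\ref{thm:limit} applies.

Put $\ell_\pm(\theta)=\E g(\theta\pm E)$. These functions are continuously differentiable, and
\begin{equation}\label{ode}
g=\ell_-+\ell_-'=\ell_+-\ell_+'.
\end{equation}
Let $E'$ be an independent copy of $E$. The law of $E'-E$ is the equal mixture of the laws of $E$ and $-E$. Therefore
\[
\E\ell_-(E')=\E\ell_+(-E')=\tfrac12\big(\ell_+(0)+\ell_-(0)\big).
\]
Suppose that both $\ell_+$ and $\ell_-$ are minimized at $0$. The display forces $\ell_+(0)=\ell_-(0)$. It then forces $\ell_-$ to equal this value on $[0,\infty)$, and $\ell_+$ to equal it on $(-\infty,0]$. By \eqref{ode}, $g$ is constant, a contradiction.

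So for one of the two signs, $\ell(\theta_1)<\ell(0)$ for some $\theta_1$. Use that sign at every step. At $a=\bar a-\theta$, the objective \eqref{mest} converges almost surely to $\ell(\theta)$, uniformly on compact sets. Eventually its value at $\theta_1$ is below all its values on a fixed neighborhood of $\theta=0$.
\end{proof}

\section{A Universal Two-Stage Estimation Method}\label{sec:two}

Fix a continuous profile satisfying \eqref{region} and a margin $\gamma\in(0,1]$, and put $\kappa=\gamma^2/8$. In this section, constants depend only on the family, the profile and $\gamma$.

\subsection{Algorithm Description}

Stage I replaces each observation $y_t$ by a prediction $s_t$ of its disturbance-free value $\theta_t$. Stage II fits the parameter to these predictions. We first reduce to finitely many regimes.

\begin{lemma}\label{lem:finite}
There are compact convex sets of laws $\V_1,\dots,\V_J$ and radii $r_1,\dots,r_J>0$ such that $r_i+r_j>\omega(\V_i,\V_j)$ for all $i,j\le J$. Moreover, each $\W_j$ is contained in some $\V_i$ with $r_i\le\eps_j+\gamma/2$.
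\end{lemma}

The learner cannot observe the error $s_t-\theta_t$. It therefore attaches to each prediction a statistic whose conditional mean bounds that error.

\begin{definition}[Certificate]
A certificate of degree $K$ consists of a number $s$ and functions $F_j(\theta,y)=\sum_{k=0}^KF_{jk}(y)\theta^k$, $j\le J$, such that
\begin{equation}\label{cert}
\E_{w\sim P}F_j(\theta,\theta+w)\ge(|\theta-s|-r_j)_+^2-\kappa
\qquad\text{for all }j,\ P\in\V_j,\ |\theta|\le R .
\end{equation}
\end{definition}

The right side is convex in $s$, so a convex combination of certificates is a certificate.

The prototype is $F(\theta,y)=(\theta-s)(y-s)$ for zero-mean noise, which has mean $(\theta-s)^2$. If $y$ has an arbitrary integrable law $Q$, choosing $s$ to be the mean of $Q$ gives both coefficients mean zero under $Q$. The next lemma is the core of the method. It says that this cancellation is available in every regime.

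\begin{lemma}\label{lem:cert}
There are constants $K$ and $C$ such that, for every $R\ge1$, there is a list of at most $CR$ certificates of degree $K$ with the following properties.
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=0.8cm]
\item Each $F_{jk}$ is continuous and piecewise linear with at most $C$ breakpoints, and $|F_{jk}|\le CR^{K-k}$.
\item For every law $Q$, some convex combination of the list has $\E_{y\sim Q}F_{jk}(y)=0$ for all $j,k$.
\end{enumerate}
Apart from four explicit certificates, the list consists of translates of a finite library that does not depend on $R$.
\end{lemma}

\begin{algo}[Two-Stage Estimation using Certificates and Least Squares]\label{alg}
The inputs are the trajectory, the bounds $\rho,\Phi$, and the list of Lemma~\ref{lem:cert}.
\begin{enumerate}[leftmargin=0.6cm]
\item \textbf{(Stage I)} For $t=0,\dots,T-1$, do the following. If $\|\phi_t\|>\Phi$, set $s_t=0$ and $F^t=0$. Otherwise compute
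\[
\Lambda^t_{jk}=\sum_{\tau<t}F^\tau_{jk}(y_\tau)\,(\rho^2\phi_\tau^T\phi_t)^k ,
\]
and find a convex combination $(s_t,F^t)$ of the list such that
\begin{equation}\label{lp}
\sum_{j,k}\Lambda^t_{jk}F^t_{jk}(y)\le0\qquad\text{for all }y\in\R .
\end{equation}
\item \textbf{(Stage II)} Return a minimizer $\hat a$ of $\sum_{t<T}(s_t-a^T\phi_t)^2$.
\end{enumerate}
\end{algo}

The functions in \eqref{lp} are bounded and piecewise linear, so it suffices to impose the inequality at their breakpoints. Thus \eqref{lp} is a linear program with $\mathcal O(R)$ variables and constraints. Stage I solves $T$ such programs and uses $\mathcal O(T^2m)$ arithmetic operations to compute the numbers $\Lambda^t_{jk}$.

\subsection{Analysis of Two-Stage Estimation}

\begin{theorem}\label{thm:main}
Suppose that a continuous profile $\eps\ge0$ satisfies \eqref{region}, and let $\gamma\in(0,1]$. There are constants $K,C$, depending only on the family, $\eps$ and $\gamma$, with the following property. Every program \eqref{lp} is feasible. Given $\delta\in(0,1)$, when
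\[
T\ge CR^{2K}\log(2/\delta)
\]
and regime $j$ is active, the following hold outside an event of probability at most $\delta$:
\begin{align}
\frac1T\sum_{t<T}(|s_t-\theta_t|-\eps_j)_+^2&\le\gamma^2&&\text{on }\mathcal B,\label{stage1}\\
\|\hat a-\bar a\|&\le(\eps_j+\gamma)/\lambda&&\text{on }\mathcal E.\label{stage2}
\end{align}
\end{theorem}

\begin{proof}
\emph{Feasibility.} Consider the finite zero-sum game in which one player picks a certificate from the list and the other picks a breakpoint $y$. The payoff is $\sum_{j,k}\Lambda^t_{jk}F_{jk}(y)$. By Lemma~\ref{lem:cert}(b), every mixed strategy of the second player has a reply with payoff zero. The minimax theorem gives a solution of \eqref{lp}.

\emph{Analysis of Stage I.} Define the tensors
\[
S^t_{jk}=\sum_{\tau<t}F^\tau_{jk}(y_\tau)(\rho\phi_\tau)^{\otimes k},
\]
so that $\Lambda^t_{jk}=\langle S^t_{jk},(\rho\phi_t)^{\otimes k}\rangle$. By \eqref{lp} and Lemma~\ref{lem:cert}(a),
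\[
\sum_{j,k}\big(\|S^{t+1}_{jk}\|^2-\|S^t_{jk}\|^2\big)
=2\sum_{j,k}\Lambda^t_{jk}F^t_{jk}(y_t)+\sum_{j,k}F^t_{jk}(y_t)^2\|\rho\phi_t\|^{2k}\le CR^{2K}.
\]
Choose $i$ by Lemma~\ref{lem:finite} so that $\V_i$ contains the active regime $\W_j$ and $r_i\le\eps_j+\gamma/2$. Since $\|\bar a/\rho\|\le1$, every trajectory satisfies
\begin{equation}\label{pathwise}
\sum_{t<T}F^t_i(\theta_t,y_t)=\sum_{k=0}^K\big\langle S^T_{ik},(\bar a/\rho)^{\otimes k}\big\rangle\le CR^K\sqrt T .
\end{equation}

The certificate $(s_t,F^t)$ and the number $\theta_t$ are $\mathcal F_t$-measurable. When $\|\phi_t\|\le\Phi$, inequality \eqref{cert} therefore gives
\[
\E[F_i^t(\theta_t,y_t)\mid\mathcal F_t]\ge(|s_t-\theta_t|-r_i)_+^2-\kappa .
\]
Also $|F_i^t(\theta_t,y_t)|\le CR^K$ at every step. Combine \eqref{pathwise} with the Azuma--Hoeffding inequality. Outside an event of probability $\delta$, we obtain on $\mathcal B$
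\[
\frac1T\sum_{t<T}(|s_t-\theta_t|-r_i)_+^2\le\kappa+CR^K\sqrt{\frac{\log(2/\delta)}{T}}\le2\kappa=\frac{\gamma^2}4 .
\]
Since $r_i\le\eps_j+\gamma/2$, Minkowski's inequality gives \eqref{stage1}.

\emph{Analysis of Stage II.} The vector with entries $(\hat a-\bar a)^T\phi_t$ is an orthogonal projection of the vector with entries $s_t-\theta_t$. On $\mathcal E$, it follows that
\[
\lambda^2\|\hat a-\bar a\|^2\le\frac1T\sum_{t<T}\big((\hat a-\bar a)^T\phi_t\big)^2\le\frac1T\sum_{t<T}(s_t-\theta_t)^2\le(\eps_j+\gamma)^2 .
\]
The last step uses \eqref{stage1} and Minkowski's inequality.
\end{proof}

Theorem~\ref{thm:limit} concerns the worst system. For a single regime whose ambiguous shifts fill an interval, Stage I also reaches the limit of each individual system.

\begin{corollary}\label{cor:each}
Consider one regime $\W$, put $\omega=\omega(\W,\W)$, and run Stage I with $\eps=\omega/2$. Let $\tilde a$ minimize the convex function $\sum_{t<T}(|s_t-a^T\phi_t|-\omega/2)_+^2$. Whenever \eqref{stage1} holds,
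\[
\frac1T\sum_{t<T}\big(|(\tilde a-\bar a)^T\phi_t|-\omega\big)_+^2\le4\gamma^2 .
\]
Conversely, suppose that $\W\cap(\W+u)\ne\emptyset$ for all $|u|\le\omega$. If $|(a-\bar a)^T\phi(x)|\le\omega$ for all $x$, then $a$ and $\bar a$ generate the same trajectory law under suitable disturbances in $\W$.
\end{corollary}

\begin{proof}
The objective at $\tilde a$ is at most its value at $\bar a$, which is at most $T\gamma^2$. Moreover,
\[
(|(\tilde a-\bar a)^T\phi_t|-\omega)_+\le(|s_t-\tilde a^T\phi_t|-\omega/2)_++(|s_t-\theta_t|-\omega/2)_+ .
\]
Minkowski's inequality gives the first claim.

The sets $\W\cap(\W+u)$, $|u|\le\omega$, have a compact graph, so they admit a Borel selection $P_u$. Put $u_t=(a-\bar a)^T\phi_t$. Use the disturbance law $P_{u_t}$ under $\bar a$ and the law $P_{u_t}-u_t$ under $a$. The conditional laws of $y_t$ then coincide.
\end{proof}

\begin{remark}
The degree $K$ does not depend on $R$, $n$ or $m$, which is what makes the method polynomial. It is nevertheless large: the proof gives $K=\mathcal O(D^6\beta^{-2}\gamma^{-4})$, where $D$ measures the spread of the regimes and $\beta$ their separation. The library is obtained by compactness, and we do not bound the cost of constructing it. It is built once for a given family and accuracy, and then serves every system.
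\end{remark}

\section{Rates of Convergence and a Computational Barrier}\label{sec:rate}

\subsection{Sample Complexity}

Let $\J$ be finite, and let $\eps_j>0$ satisfy \eqref{region} strictly. For $0\le\eta<\min_j\eps_j$, let $\W_j^\eta$ be the set of mixtures of the laws $P+u$ with $P\in\W_j$ and $|u|\le\eta$. Define
\[
h_\eta=\inf\big\{H(P,P'+u):\ i,j\in\J,\ P\in\W_i^\eta,\ P'\in\W_j^\eta,\ |u|\ge\eps_i+\eps_j-2\eta\big\},
\]
and put $h=h_0$. An online predictor outputs an $\mathcal F_t$-measurable number $s_t$ at each step. In regime $j$, it makes a \emph{mistake} if $\|\phi_t\|\le\Phi$ and $|s_t-\theta_t|\ge\eps_j$.

\begin{theorem}\label{thm:rate}
We have $h>0$, and $h_\eta\to h$ as $\eta\to0$. Fix $\eta>0$ with $h_\eta>0$, let $\delta\in(0,1)$, and put
\[
N=\frac5{h_\eta^2}\Big(m\log\Big(1+\frac{4R}\eta\Big)+\log\frac{|\J|}\delta\Big).
\]
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=0.8cm]
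\item There is an online predictor that, in every regime, makes at most $N$ mistakes over an infinite horizon with probability at least $1-\delta$.
\item If $T\ge3N\Phi^2/\lambda^2$, there is an estimator with $\Prob(\mathcal E\cap\{\|\hat a-\bar a\|\ge4\eps_j/\lambda\})\le\delta$ in every regime $j$.
\item For $\phi\equiv1$ and sufficiently large $\rho$, every estimator has $|\hat a-\bar a|\ge\eps_j$ with probability at least $\frac14(1-h^2)^{2T}$, for some $\bar a$, some $j$ and some i.i.d.\ disturbance in $\W_j$.
\item For a single regime and every $m$, there is a system with $\Phi=1$ and $\rho=\mathcal O(\sqrt m)$ on which every online predictor makes at least $m/(8h^2)$ mistakes in expectation, for some parameter and disturbance. The implied constant depends on the regime and $\eps$.
\end{enumerate}
\end{theorem}

\begin{remark}
For a single regime, the optimal number of mistakes is thus $m/h^2$ up to a logarithmic factor. The resolution $\eta$ is often explicit. If $\mathrm{TV}(P,P+u)\le V|u|$ for all laws in the family, the triangle inequality gives $h_\eta\ge h-3\sqrt{V\eta}$. This covers $P*\mathcal M$ whenever $P$ has a density of bounded variation.

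The theorem also transfers results from robust location estimation. Suppose that $T_0$ independent samples suffice to estimate a constant with error below $\eps_j$ and probability $7/8$ in every regime $j$. Then (c) gives $h^2\ge1/(4T_0)$, and (b) applies to every system.
\end{remark}

\subsection{A Computational Barrier}

The predictor in Theorem~\ref{thm:rate} keeps a weight for each point of a net in $\R^m$. We now show that its rate cannot in general be combined with the running time of Algorithm~\ref{alg}.

\begin{assumption}[Continuous Learning with Errors]\label{as:clwe}
Let $v$ be a uniformly random unit vector in $\R^m$. Given $v$, consider independent samples $(z,\alpha)$ with
\[
z\sim\mathcal N(0,I_m),\qquad \alpha=6\sqrt m\,v^Tz+\xi\pmod{2\pi},
\]
where $\xi\sim\mathcal N(0,1)$ is independent of $z$. No polynomial-time algorithm distinguishes them, with constant advantage for all large $m$, from samples in which $\alpha$ is uniform and independent of $z$.
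\end{assumption}

This is the problem of \cite{clwe} with noise width $1/\sqrt{2\pi}$ and frequency $6\sqrt{m/(2\pi)}\ge2\sqrt m$. It is proved there that such a distinguisher would give a polynomial-time quantum algorithm for approximating worst-case lattice problems within polynomial factors.

\begin{theorem}\label{thm:hard}
There is one compact convex regime $\W_\star$, of laws supported in $[0,100]$, with the following properties. Consider systems with $\rho=1$, $\Phi=2\sqrt m$ and $\lambda=1/2$, and the requirement
\begin{equation}\label{goal}
\Prob(\mathcal E\cap\{\|\hat a-\bar a\|>\eps\})\le1/4,\qquad \eps\in(0,1].
\end{equation}
\begin{enumerate}[label=\emph{(\alph*)},leftmargin=0.8cm]
\item Some estimator satisfies \eqref{goal} for all $T\ge Cm^2\eps^{-2}\log(2m/\eps)$.
\item Under Assumption~\ref{as:clwe}, no estimator running in time $\mathrm{poly}(m,T,1/\eps)$ satisfies \eqref{goal} for all $T\ge\mathrm{poly}(m,1/\eps)$.
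\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conc}

For compact families of convex regimes, agnostic and composite robustness have one obstruction: a law of one regime may be a shift of a law of another, or of the same one. The sizes of these shifts determine the worst-case error floors exactly. A two-stage estimator approaches the floors in polynomial time at every fixed accuracy. Minimizing a fixed continuous loss of polynomial growth cannot replace it, and under a lattice-based assumption its dependence on the accuracy cannot be made polynomial.

We have treated rows separately and have not used joint restrictions on different disturbance coordinates. Exploiting such restrictions efficiently, and finding the smallest certificate degree for a given regime, remain open.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:finite}}

For $\varrho>0$ and $j\in\J$, let $\V_j^\varrho$ be the set of mixtures of laws from regimes whose index is within distance $\varrho$ of $j$. Let $r_j^\varrho$ be $\gamma/2$ plus the minimum of $\eps$ over these indices. We claim that, for small $\varrho$,
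\[
r_i^\varrho+r_j^\varrho>\omega(\V_i^\varrho,\V_j^\varrho)\qquad\text{for all }i,j\in\J .
\]

Otherwise there are $\varrho_l\to0$, indices $i_l,j_l$, and laws $P_l\in\V_{i_l}^{\varrho_l}$, $P_l'\in\V_{j_l}^{\varrho_l}$ such that
\[
P_l=P_l'+u_l,\qquad |u_l|\ge r_{i_l}^{\varrho_l}+r_{j_l}^{\varrho_l}.
\]
The shifts $u_l$ are bounded, by tightness. The mixing measures can be taken on the compact set of Assumption~\ref{as:regime}. Pass to a subsequence along which the indices, shifts and mixing measures converge, with $i_l\to i$, $j_l\to j$ and $u_l\to u$. The limiting mixing measures are concentrated on $\{i\}\times\W_i$ and $\{j\}\times\W_j$. By convexity, the limiting laws satisfy $P\in\W_i$ and $P'\in\W_j$. Also $P=P'+u$ with $|u|\ge\eps_i+\eps_j+\gamma$. This contradicts \eqref{region}.

Fix such a $\varrho$ and keep only the indices in a finite $\varrho$-net of $\J$. \qed

\subsection{Proof of Lemma~\ref{lem:cert}}

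Let $\chi(y)=\max\{-1,\min\{1,y\}\}$. By tightness, there is $D\ge1$ such that
\begin{equation}\label{tail}
\operatorname{sgn}(\theta)\,\E_P\chi(\theta+w)\ge3/4\qquad\text{for all }|\theta|\ge D,\ P\in\textstyle\bigcup_j\V_j .
\end{equation}

\emph{Step 1: Finitely many test functions.} Consider the pairs $(P+\theta,P'+\theta')$ with
\[
P\in\V_i,\quad P'\in\V_j,\quad |\theta|,|\theta'|\le3D,\quad |\theta-\theta'|\ge r_i+r_j .
\]
They form a compact set. The two laws in each pair differ, because $r_i+r_j>\omega(\V_i,\V_j)$. Any two distinct laws are separated by a $1$-Lipschitz piecewise linear function with finitely many breakpoints and values in $[-1,1]$.

By compactness, there are finitely many such functions $f=(f_1,\dots,f_d)$, with $f_1=\chi$, and a number $\beta\in(0,1]$ such that the two means of $f$ differ by at least $\beta$ in $\ell_\infty$-norm for every pair. Define the compact convex sets
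\[
M_j(\theta)=\{\E_Pf(\theta+w):P\in\V_j\}\subset[-1,1]^d .
\]
Every point of $M_j(\theta)$ is within $\ell_\infty$-distance $|\theta-\theta'|$ of $M_j(\theta')$. Put $\Gamma=72D^2/\beta$, and let $K$ be the least odd integer with $K\ge(24D\Gamma/\kappa)^2$.

\emph{Step 2: A prediction for each moment vector.} Fix $q\in[-1,1]^d$ with $|q_1|\le1/4$. Let $\Delta_j(\theta)$ be the $\ell_\infty$-distance from $q$ to $M_j(\theta)$. It is $1$-Lipschitz in $\theta$. Call $(j,\theta)$ plausible if $|\theta|\le3D$ and $\Delta_j(\theta)<\beta/2$.

By Step 1, plausible pairs $(i,\theta)$ and $(j,\theta')$ satisfy $|\theta-\theta'|<r_i+r_j$. The intervals $[\theta-r_j,\theta+r_j]$ of plausible pairs, together with $[-3D,3D]$, therefore intersect pairwise. Compact intervals that intersect pairwise have a common point, which we call $s$. Write $\ell_j(\theta)=(|\theta-s|-r_j)_+^2$. Then
\begin{equation}\label{helly}
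\Gamma\Delta_j(\theta)\ge\ell_j(\theta)\qquad\text{for }|\theta|\le3D .
\end{equation}
Indeed, the right side vanishes for a plausible pair. For any other pair it is at most $36D^2=\Gamma\beta/2$.

\emph{Step 3: A polynomial valid on the whole line.} By convex separation, there are vectors $u_j(\theta)$ with $\|u_j(\theta)\|_1\le1$ and
\[
u_j(\theta)^T(z-q)\ge\Delta_j(\theta)\qquad\text{for all }z\in M_j(\theta).
\]
Let $b_0,\dots,b_K$ be the Bernstein basis of degree $K$ on $[-3D,3D]$, with equally spaced nodes $\tau_0,\dots,\tau_K$. On this interval the $b_l$ are nonnegative, sum to one, and satisfy $\sum_lb_l(\theta)|\theta-\tau_l|\le3D/\sqrt K$. Outside it, $\sum_l|b_l(\theta)|=|\theta/(3D)|^K$. Define
\[
B_j(\theta)=\Gamma\sum_{l=0}^Kb_l(\theta)u_j(\tau_l),\qquad
G_j(\theta)=B_j(\theta)+\Big(\frac{\theta}{2D}\Big)^K\mathbf e_1 .
\]

Let $z\in M_j(\theta)$. If $|\theta|\le D$, the last term contributes at least $-2^{1-K}\ge-\kappa/4$ to $G_j(\theta)^T(z-q)$. If $|\theta|\ge D$, it contributes at least $\frac12|\theta/(2D)|^K$. This uses \eqref{tail}, the bound $|q_1|\le1/4$, and the oddness of $K$.

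Suppose that $|\theta|\le3D$. The two Lipschitz properties give
\[
u_j(\tau_l)^T(z-q)\ge\Delta_j(\tau_l)-|\theta-\tau_l|\ge\Delta_j(\theta)-2|\theta-\tau_l| .
\]
Together with \eqref{helly}, this yields
\begin{equation}\label{inside}
G_j(\theta)^T(z-q)\ge\ell_j(\theta)-\frac{6D\Gamma}{\sqrt K}-\frac\kappa4\ge\ell_j(\theta)-\frac\kappa2 .
\end{equation}

Suppose that $|\theta|\ge3D$. Then $|B_j(\theta)^T(z-q)|\le2\Gamma|\theta/(3D)|^K$ and $\ell_j(\theta)\le4\theta^2\le\Gamma|\theta/(3D)|^K$. Since $(3/2)^K\ge K/2\ge12\Gamma$, these two terms sum to at most $\frac14|\theta/(2D)|^K$. Hence
\begin{equation}\label{outside}
G_j(\theta)^T(z-q)\ge\ell_j(\theta)+\frac14\Big|\frac{\theta}{2D}\Big|^K .
\end{equation}

\emph{Step 4: A finite library.} We have $\|G_j(\theta)\|_1\le C(1+|\theta|^K)$. The margins in \eqref{inside} and \eqref{outside} therefore give a cube centered at $q$, every point $v$ of which satisfies
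\begin{equation}\label{library}
G_j(\theta)^T(z-v)\ge\ell_j(\theta)-\kappa\qquad\text{for all }j,\ \theta\in\R,\ z\in M_j(\theta).
\end{equation}
Finitely many of these cubes cover $\{q\in[-1,1]^d:|q_1|\le1/4\}$. The library contains the triple $(s,(G_j)_j,v)$ for each of these cubes and each of its vertices $v$.

\emph{Step 5: Translation.} Let $o_*=\lceil R+D\rceil$. For each triple and each offset $o\in\frac12\mathbb Z$ with $|o|\le o_*$, add to the list the prediction $o+s$ with the functions
\[
F_j(\theta,y)=G_j(\theta-o)^T\big(f(y-o)-v\big).
\]
By \eqref{library}, this is a certificate. Also add the prediction $0$ with each of the four choices
\[
F_j=2R^2\big(b-\chi(y-o_*)\big),\qquad F_j=2R^2\big(b+\chi(y+o_*)\big),\qquad b\in\{0,1\}.
\]
By \eqref{tail}, their means are at least $\frac32R^2$ when $|\theta|\le R$, so they are certificates too. The list has $\mathcal O(R)$ members. Expanding the powers of $\theta-o$ gives (a).

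To prove (b), fix a law $Q$. The function $o\mapsto\E_Q\chi(y-o)$ is $1$-Lipschitz. If it vanishes somewhere in $[-o_*,o_*]$, then for some offset $o$ the vector $q=\E_Qf(y-o)$ has $|q_1|\le1/4$. Write $q$ as a convex combination of the vertices of a cube containing it. The same combination of certificates has $F_j=G_j(\theta-o)^T(f(y-o)-q)$, and all its coefficients have mean zero under $Q$.

Otherwise, either $\E_Q\chi(y-o_*)\in(0,1]$ or $\E_Q\chi(y+o_*)\in[-1,0)$. A convex combination of the two corresponding explicit certificates then has mean zero. \qed

\subsection{Proof of Theorem~\ref{thm:rate}}

We use the standard identity
\begin{equation}\label{affinity}
1-H^2(P,Q)=\inf_\psi\tfrac12\big(\E_Pe^{-\psi}+\E_Qe^{\psi}\big),
\end{equation}
where $\psi$ ranges over bounded continuous functions. One direction is the arithmetic--geometric mean inequality. For the other, truncate $\frac12\log(dP/dQ)$ and approximate it by continuous functions.

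In particular, $H$ is lower semicontinuous. By tightness, $H(P,P'+u)\to1$ uniformly as $|u|\to\infty$. Hence the infimum defining $h_\eta$ is attained, and strictness in \eqref{region} gives $h>0$. Clearly $h_\eta\le h$. As $\eta\to0$, any subsequential limit of minimizers with bounded shifts is feasible for $h$. Thus $h_\eta\to h$.

\emph{Proof of (a).} A hypothesis is a pair $\alpha=(a,j)$, where $j\in\J$ and $a$ belongs to an $\eta/(2\Phi)$-net of the ball of radius $\rho$. There are at most $A=|\J|(1+4R/\eta)^m$ hypotheses. We keep a probability vector $\pi_t$ on them, initially uniform. Steps with $\|\phi_t\|>\Phi$ are skipped.

At step $t$, round $a^T\phi_t$ to the nearest multiple $\theta_\alpha$ of $\eta/2$, and put
\[
I_\alpha=[\theta_\alpha-\eps_j+\eta,\ \theta_\alpha+\eps_j-\eta],\qquad
\mathcal P_\alpha=\W_j^\eta+\theta_\alpha .
\]
Let $\alpha^*$ consist of the active index and a net point nearest to $\bar a$. Then $|\theta_{\alpha^*}-\theta_t|<\eta$. Consequently the conditional law of $y_t$ lies in $\mathcal P_{\alpha^*}$, and a prediction in $I_{\alpha^*}$ is not a mistake.

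If $I_\alpha$ and $I_{\alpha'}$ are disjoint, the compact convex sets $\mathcal P_\alpha,\mathcal P_{\alpha'}$ are at Hellinger distance at least $h_\eta$. Apply Sion's minimax theorem to \eqref{affinity}, and add a constant to $\psi$ to equalize the two suprema. This gives a bounded continuous $\psi$ with
\[
\sup_{P\in\mathcal P_\alpha}\E_Pe^{-\psi}\le1-\tfrac45h_\eta^2,\qquad
\sup_{P\in\mathcal P_{\alpha'}}\E_Pe^{\psi}\le1-\tfrac45h_\eta^2 .
\]
Because of the rounding, only finitely many such functions are needed. In a \emph{bet} between $\alpha$ and $\alpha'$, both put up the same amount of weight. Their stakes are then multiplied by $2/(1+e^{-\psi(y_t)})$ and $2/(1+e^{\psi(y_t)})$, respectively. The multipliers are positive and sum to $2$, so total weight is preserved. The reciprocal of the multiplier of $\alpha^*$ has conditional mean at most $1-\frac25h_\eta^2$.

Predict a minimizer $s_t$ of $s\mapsto\sum_\alpha\pi_t(\alpha)\operatorname{dist}(s,I_\alpha)$, and define
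\begin{align*}
U_1&=\{\alpha:\max I_\alpha<s_t\},& V_1&=\{\alpha:\min I_\alpha\ge s_t\},\\
U_2&=\{\alpha:\min I_\alpha>s_t\},& V_2&=\{\alpha:\max I_\alpha\le s_t\}.
\end{align*}
The one-sided derivatives at $s_t$ show that $\pi_t(U_l)\le\pi_t(V_l)$ for $l=1,2$. Every $\alpha\in U_l$ and $\alpha'\in V_l$ have disjoint intervals. Let them bet the amount $\pi_t(\alpha)\pi_t(\alpha')/(2\pi_t(V_l))$. For each $l$, a member of $U_l$ stakes exactly half its weight, and a member of $V_l$ stakes at most half. So no hypothesis stakes more than it owns, and these bets define $\pi_{t+1}$.

The ratio $\pi_{t+1}(\alpha^*)/\pi_t(\alpha^*)$ is a convex combination of $1$ and multipliers. After a mistake, $\alpha^*\in U_1\cup U_2$, so the multipliers carry weight at least $1/2$. By Jensen's inequality,
\[
\E\Big[\frac{\pi_t(\alpha^*)}{\pi_{t+1}(\alpha^*)}\Bigm|\mathcal F_t\Big]\le1-\frac{h_\eta^2}5\,\mathbb I\{\text{mistake at }t\}.
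\]
Let $N_t$ be the number of mistakes before step $t$. Then $e^{h_\eta^2N_t/5}\pi_0(\alpha^*)/\pi_t(\alpha^*)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. Since $\pi_0(\alpha^*)\ge1/A$ and $\pi_t(\alpha^*)\le1$, we get $N_t\le N$ for all $t$.

\emph{Proof of (b).} Among the pairs $(a,i)$ for which $|s_t-a^T\phi_t|<\eps_i$ at all but at most $N$ steps, select one with the smallest $\eps_i$. Output its parameter $\hat a$. On $\mathcal E$ and the event in (a), the true pair qualifies. Hence $|(\hat a-\bar a)^T\phi_t|<2\eps_j$ at all but at most $2N$ steps.

On $\mathcal E$, every unit vector $v$ satisfies
\[
\lambda^2T\le\sum_{t<T}(v^T\phi_t)^2\le\lambda^2T/4+\Phi^2\,\big|\{t:|v^T\phi_t|\ge\lambda/2\}\big| .
\]
So $|v^T\phi_t|\ge\lambda/2$ at more than $2N$ steps. Taking $v$ parallel to $\hat a-\bar a$ proves (b).

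\emph{Proof of (c).} Let $P\in\W_i$ and $Q=P'+u$, with $P'\in\W_j$, attain $h$. The parameters $0$ and $u$ can generate i.i.d.\ observations with laws $P$ and $Q$, respectively. Since $|u|\ge\eps_i+\eps_j$, each estimate fails for at least one of them. With $k$ observations, the average failure probability is at least
\begin{equation}\label{lecam}
\tfrac12\int\min\{dP^{\otimes k},dQ^{\otimes k}\}\ge\tfrac14(1-h^2)^{2k},
\end{equation}
by the Cauchy--Schwarz inequality. Take $k=T$.

\emph{Proof of (d).} Let a second state coordinate equal $t\bmod m$, driven by its own disturbance. Choose $\phi$ so that $\phi_t$ cycles through $\mathbf e_1,\dots,\mathbf e_m$. Draw $\bar a$ uniformly from $\{0,u\}^m$, and use the disturbance law $P$ or $P'$ according to the entry being read. Observations of the other entries carry no information about this one. By \eqref{lecam}, the expected number of mistakes is at least
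\[
\frac m4\sum_{k\ge0}(1-h^2)^{2k}\ge\frac m{8h^2}.
\]
Some value of $\bar a$ attains this average. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

\emph{Step 1: A curve.} For $m\ge2$, put
\[
\varsigma_m=\frac1{16m^3},\qquad \nu_1=6\sqrt m,\qquad \nu_2=\sqrt{\nu_1^2-1},\qquad
\Theta_m=\Big\{\frac1m+\varsigma_m\zeta:|\zeta|\le2\sqrt m\Big\}.
\]
For $m<m'$, the centers of $\Theta_m,\Theta_{m'}$ are at least $1/(2m^2)$ apart. Their half-widths sum to at most $1/(4m^2)$. So the intervals are disjoint, and $\Theta=\{0\}\cup\bigcup_m\Theta_m$ is a compact subset of $[0,1]$.

Define $b:\Theta\to[-\frac12,\frac12]^5$ by $b(0)=0$ and
\[
b\Big(\frac1m+\varsigma_m\zeta\Big)=\frac1{3m}\big(3,\ \cos\nu_1\zeta,\ \sin\nu_1\zeta,\ \cos\nu_2\zeta,\ \sin\nu_2\zeta\big).
\]
We claim that
\begin{equation}\label{curve}
\tfrac18|\vartheta-\vartheta'|\le\|b(\vartheta)-b(\vartheta')\|\le C|\vartheta-\vartheta'|^{1/4}\qquad(\vartheta,\vartheta'\in\Theta).
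\end{equation}

First let the points lie in different intervals, treating $\{0\}$ as $\Theta_\infty$, and let $m$ be the smaller index. The first coordinates of $b$ differ by at least $\frac23|\vartheta-\vartheta'|$. Also $\|b(\vartheta)-b(\vartheta')\|\le C/m$, while $|\vartheta-\vartheta'|\ge1/(4m^2)$. This gives both bounds.

Now let both points lie in $\Theta_m$, and put $\zeta=(\vartheta-\vartheta')/\varsigma_m$. We have $\nu_1-\nu_2\ge1/(12\sqrt m)$ and $(\nu_1-\nu_2)|\zeta|\le\pi$. Therefore
\[
\|b(\vartheta)-b(\vartheta')\|\ge\frac{|e^{\mathrm i\nu_1\zeta}-e^{\mathrm i\nu_2\zeta}|}{6m}\ge\frac{|\zeta|}{36\pi m^{3/2}}\ge\frac{|\vartheta-\vartheta'|}8 .
\]
The upper bound follows from $\|b(\vartheta)-b(\vartheta')\|\le Cm^{-1}\min\{1,m^{7/2}|\vartheta-\vartheta'|\}$.

\emph{Step 2: The regime.} Identify the labels $k\in\{1,\dots,10\}$ with the pairs $(l,\pm)$, $1\le l\le5$. Given $\vartheta\in\Theta$, draw the label $(l,\pm)$ with probability $(1\pm b_l(\vartheta))/10$. Let $\W_\star$ be the set of laws of $10k-\vartheta$, as the law of $\vartheta$ ranges over all laws on $\Theta$. This set is convex. It is compact because $b$ is continuous.

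\emph{Step 3: Proof of (a).} We show that $h_\eta\ge c\eps$ for $\eta=c'\eps^4$, where $c'\le1/4$ is a small constant. Let $P,P'\in\W_\star^\eta$ and $|u|\ge2\eps-2\eta$.

Every label has probability at least $1/20$. If $|u|>2$, the mass of $P'+u$ belonging to one extreme label lies outside the support of $P$. Hence $H(P,P'+u)\ge c$.

If $|u|\le2$, an observation under either law can be written uniquely as $10k-\tau$ with $|\tau|<5$. Under $P$, the conditional law of $k$ given $\tau$ is a mixture of label laws with $|\vartheta-\tau|\le\eta$. Under $P'+u$, it is a mixture of label laws with $|\vartheta-u-\tau|\le\eta$. Label laws are affine in $b$. By \eqref{curve}, the two conditional laws differ in total variation by at least
\[
\tfrac1{10}\big(\tfrac18(|u|-2\eta)-C\eta^{1/4}\big)\ge c\eps .
\]
Their affinity is thus at most $1-c\eps^2$. Integrating over $\tau$ and using the Cauchy--Schwarz inequality gives $H^2(P,P'+u)\ge c\eps^2$.

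Part (a) follows from Theorem~\ref{thm:rate}(b), applied with $\eps/8$ in place of $\eps$.

\emph{Step 4: Proof of (b).} Consider a state consisting of one target coordinate and a block $z_t\in\R^m$. The rows of $\bar A$ for this block are zero, and its disturbances make the $z_t$ i.i.d.\ standard Gaussian. Let $\phi_t$ be the projection of $z_t$ onto the ball of radius $2\sqrt m$, and let $\bar a=\varsigma_mv$ for a unit vector $v$.

The adversary sets $\vartheta_t=1/m+\bar a^T\phi_t\in\Theta_m$, draws a label $k_t$, and plays $w_t=10k_t-\vartheta_t$. This is allowed in $\W_\star$, and it produces $y_t=10k_t-1/m$. If $m^2\le T\le\mathrm{poly}(m)$, then with probability tending to one, $\phi_t=z_t$ for all $t<T$ and $\mathcal E$ holds.

We simulate one step from one sample $(z,\alpha)$ of Assumption~\ref{as:clwe}, without knowing $v$. Let $z'=(\nu_2z+z'')/\nu_1$, where $z''$ is an independent standard Gaussian vector. Then $z'$ is standard Gaussian. Given $z'$, the variable $\nu_1v^Tz$ has law $\mathcal N(\nu_2v^Tz',1)$. Hence
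\[
\E[e^{\mathrm i\alpha}\mid z]=e^{-1/2}e^{\mathrm i\nu_1v^Tz},\qquad
\E[e^{\mathrm i\alpha}\mid z']=e^{-1}e^{\mathrm i\nu_2v^Tz'} .
\]
Draw $l$ uniformly from $\{1,\dots,5\}$. Use $z$ as the state block if $l\le3$, and use $z'$ otherwise. Draw the sign of the label so that its mean is the $l$th entry of
\[
\frac1{3m}\big(3,\ e^{1/2}\cos\alpha,\ e^{1/2}\sin\alpha,\ e\cos\alpha,\ e\sin\alpha\big).
\]
The block is standard Gaussian and independent of $l$. Whenever its norm is at most $2\sqrt m$, the label has exactly the required conditional law.

Suppose that an estimator as in (b) exists. Run it on the simulated trajectory with $\eps=\varsigma_m/\nu_1$ and a sufficiently large polynomial $T$, and put $\hat v=\hat a/\varsigma_m$. With probability at least $3/4-o(1)$, we have $\|\hat v-v\|\le1/\nu_1$. A fresh sample then satisfies
\[
\E\cos(\alpha-\nu_1\hat v^Tz)=\exp\big(-\tfrac12-\tfrac12\nu_1^2\|\hat v-v\|^2\big)\ge e^{-1}.
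\]
If $\alpha$ is uniform and independent of $z$, this mean is zero for every $\hat v$. Averaging over $m$ fresh samples distinguishes the two cases with constant advantage, contrary to Assumption~\ref{as:clwe}. \qed

\begin{thebibliography}{99}\small
\bibitem{simchowitz18} M. Simchowitz, H. Mania, S. Tu, M. I. Jordan, and B. Recht, ``Learning without mixing: Towards a sharp analysis of linear system identification,'' in \emph{Conference on Learning Theory}, 2018.
\bibitem{sarkar} T. Sarkar and A. Rakhlin, ``Near optimal finite time identification of arbitrary linear dynamical systems,'' in \emph{International Conference on Machine Learning}, 2019.
\bibitem{yalcin} B. Yalcin, H. Zhang, J. Lavaei, and M. Arcak, ``Exact recovery for system identification with more corrupt data than clean data,'' \emph{IEEE Open Journal of Control Systems}, 2024.
\bibitem{huber} J. Kim and J. Lavaei, ``Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes,'' arXiv:2603.27586, 2026.
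\bibitem{li} Y. Li, J. Yu, L. Conger, T. Kargin, and A. Wierman, ``Learning the uncertainty sets of linear control systems via set membership: A non-asymptotic analysis,'' in \emph{International Conference on Machine Learning}, 2024.
\bibitem{KL} J. Kim and J. Lavaei, ``System identification under noise and attack regimes: Agnostic and composite robustness,'' arXiv:2602.07288, 2026.
\bibitem{simchowitz19} M. Simchowitz, R. Boczar, and B. Recht, ``Learning linear dynamical systems with semi-parametric least squares,'' in \emph{Conference on Learning Theory}, 2019.
\bibitem{robustlds} A. K. Ruwanpathirana and H. Tyagi, ``RobustLDS: Learning linear dynamical systems under adversarial corruptions,'' arXiv:2610.11906, 2026.
\bibitem{kotekal} S. Kotekal and C. Gao, ``Optimal estimation of the null distribution in large-scale inference,'' \emph{IEEE Transactions on Information Theory}, 2025.
\bibitem{dikl} I. Diakonikolas, G. Iakovidis, D. M. Kane, and S. Liu, ``Sample complexity bounds for robust mean estimation with mean-shift contamination,'' arXiv:2602.22130, 2026.
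\bibitem{dgkpx} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia, and D. Xie, ``Robust regression with adaptive contamination in response: Optimal rates and computational barriers,'' arXiv:2604.04228, 2026.
\bibitem{lecam} L. Le Cam, ``Convergence of estimates under dimensionality restrictions,'' \emph{Annals of Statistics}, vol. 1, 1973.
\bibitem{birge} L. Birg\'e, ``Approximation dans les espaces m\'etriques et th\'eorie de l'estimation,'' \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, vol. 65, 1983.
\bibitem{donoho} D. L. Donoho and R. C. Liu, ``Geometrizing rates of convergence, II,'' \emph{Annals of Statistics}, vol. 19, 1991.
\bibitem{gjn} A. Goldenshluger, A. Juditsky, and A. Nemirovski, ``Hypothesis testing by convex optimization,'' \emph{Electronic Journal of Statistics}, vol. 9, 2015.
\bibitem{cailow} T. T. Cai and M. G. Low, ``On adaptive estimation of linear functionals,'' \emph{Annals of Statistics}, vol. 33, 2005.
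\bibitem{wu} C. Wu, A. Grama, and W. Szpankowski, ``Information-theoretic limits of online classification with noisy labels,'' in \emph{Advances in Neural Information Processing Systems}, 2024.
\bibitem{appel} A. Appel and V. Kosoy, ``Regret bounds for robust online decision making,'' in \emph{Conference on Learning Theory}, 2025.
\bibitem{blackwell} D. Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific Journal of Mathematics}, vol. 6, 1956.
\bibitem{vovk} V. Vovk, A. Takemura, and G. Shafer, ``Defensive forecasting,'' in \emph{Artificial Intelligence and Statistics}, 2005.
\bibitem{sss} S. Shalev-Shwartz, O. Shamir, and K. Sridharan, ``Learning kernel-based halfspaces with the 0-1 loss,'' \emph{SIAM Journal on Computing}, vol. 40, 2011.
\bibitem{noarov} G. Noarov and A. Roth, ``The statistical scope of multicalibration,'' in \emph{International Conference on Machine Learning}, 2023.
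\bibitem{heinrich} C. Heinrich, ``The mode functional is not elicitable,'' \emph{Biometrika}, vol. 101, 2014.
\bibitem{clwe} J. Bruna, O. Regev, M. J. Song, and Y. Tang, ``Continuous LWE,'' in \emph{ACM Symposium on Theory of Computing}, 2021.
\bibitem{song} M. J. Song, I. Zadik, and J. Bruna, ``On the cryptographic hardness of learning single periodic neurons,'' in \emph{Advances in Neural Information Processing Systems}, 2021.
\end{thebibliography}

\end{document}
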